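\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NP}{\mathsf{NP}}
\newcommand{\NEXP}{\mathsf{NEXP}}
\newcommand{\PNP}{\mathsf{P}^{\mathsf{NP}}}
\newcommand{\Stwo}{\Sigma_2^{\mathsf p}}
\newcommand{\RR}{\mathcal R}
\newcommand{\FF}{\mathcal F}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cs}{c^\star}
\newcommand{\ls}{\lambda^\star}
\DeclareMathOperator{\score}{score}
\DeclareMathOperator{\cov}{cov}
\newcommand{\heading}[1]{\smallskip\textit{#1.}}
\newcommand{\prob}[3]{\begin{center}\fbox{\begin{minipage}{.94\linewidth}#1\\
\textbf{Input:} #2\\ \textbf{Question:} #3\end{minipage}}\end{center}}

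\title{Manipulating Succinct Dodgson and Young Elections\\ Is NEXP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A succinct election is a list of distinct votes with multiplicities in binary. We prove that, under the rules of Dodgson and Young, it is $\NEXP$-complete to decide whether a coalition of unweighted voters can make a given candidate a winner of such an election. Here the size of the coalition is also in binary, and the number of candidates is part of the input. The same holds for bribery with unit prices, and for swap bribery with one $0/1$ cost function shared by all voters. These problems therefore have no polynomial-time algorithm, and this conclusion needs no complexity assumption. Under the rules of Condorcet, Borda and Copeland they lie in $\NP$.

When the votes are listed one by one, we show that all three problems are $\Stwo$-complete for both rules. We also construct elections with $m$ candidates in which $2^{\Omega(m)}$ manipulators can succeed, but only if no two of them vote alike. It follows that describing either rule by integer linear programs requires exponential rank or exponentially long coefficients.
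\end{abstract}

\section{Introduction}
Bartholdi, Tovey and Trick~\cite{BTT89b} proposed computational hardness as a protection against strategic voting. Many hardness results for manipulation and bribery have followed. Typically they establish $\NP$-hardness, so the protection they offer rests on an unproved conjecture.

Three problems are central to this line of work. In each we are given an election and want a designated candidate $\cs$ to win under a voting rule $\RR$. In $\RR$-\textsc{Manipulation} we add $K$ votes of our choice. In $\RR$-\textsc{Bribery}~\cite{FHH09} we replace at most $K$ votes. In $\RR$-\textsc{Swap Bribery}~\cite{EFS09} we pay for swaps of adjacent candidates. Since the rules ignore the names of voters, it is enough to know how many voters cast each vote. Knop, Kouteck\'y and Mnich~\cite{KKM18} call this vector a \emph{society}. Writing its nonzero entries in binary gives the \emph{succinct} encoding of Faliszewski et al.~\cite{FHH09}.

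Knop et al.\ argue that the difficulty of these problems is governed by the formula which says that $\cs$ wins in a society. For Condorcet's rule a few linear inequalities suffice. The rules of Dodgson and Young elect the candidates who can be made Condorcet winners by the fewest swaps and by the fewest voter deletions, respectively. For these two rules, Knop et al.\ give formulas of Presburger arithmetic with a quantifier alternation. From them they derive fixed-parameter algorithms, with the number of candidates as parameter, for uniform costs and votes listed one by one.

\subsection{The challenge}
A complicated formula is only an upper bound. It does not show that Dodgson's rule is harder to manipulate than Condorcet's, nor that no simple formula exists. Indeed, Knop et al.\ leave open whether Dodgson's rule can be implemented by integer linear programs, as had been asserted in~\cite{FHH11}.

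For an unbounded number of candidates, the best lower bound we know for the three problems is inherited from winner determination, which is complete for parallel access to $\NP$~\cite{HHR97,RSV03}. Even in succinct elections, winners can be found in $\PNP$~\cite{FH19}. One might thus expect an upper bound of $\Stwo$: guess the new society and test whether $\cs$ wins. This presumes that some successful society has a short description. We show that the presumption fails.

\subsection{Our contributions}
Throughout, voters are unweighted, the number $m$ of candidates is part of the input, and $\cs$ may share the victory.

\begin{theorem}\label{thm:nexp}
Let $\RR$ be the Dodgson rule or the Young rule. In the succinct encoding, $\RR$-\textsc{Manipulation}, $\RR$-\textsc{Bribery} and $\RR$-\textsc{Swap Bribery} are $\NEXP$-complete. The last problem remains so with budget $0$ and one cost function, with values in $\{0,1\}$, shared by all voters.
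\end{theorem}

By the nondeterministic time hierarchy theorem~\cite{SFM78}, there is therefore an $\varepsilon>0$ such that no algorithm, even a nondeterministic one, solves any of these problems in time $O(2^{L^\varepsilon})$ on inputs of length $L$. The same construction settles the standard encoding.

\begin{theorem}\label{thm:sigma}
Let $\RR$ be the Dodgson rule or the Young rule. When voters and manipulators are listed one by one, the three problems are $\Stwo$-complete. Hardness holds for $K=2$, and for swap costs as in Theorem~\ref{thm:nexp}.
\end{theorem}

The gap between the two encodings has a combinatorial cause.

\begin{theorem}\label{thm:types}
Let $\RR$ be the Dodgson rule or the Young rule. For all sufficiently large $m$ there are an election with $m$ candidates and a number $K=2^{\Omega(m)}$ such that $K$ manipulators can make $\cs$ a winner, but only by casting $K$ pairwise different votes.
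\end{theorem}

\begin{corollary}[informal]\label{cor:informal}
Suppose that the societies won by $\cs$ under either rule are described by a disjunction of integer linear systems, with any number of auxiliary variables. Then in some system the coefficients of the society either form a matrix of rank $2^{\Omega(m)}$ or include a number with $2^{\Omega(m)}$ bits.
\end{corollary}

\heading{A rival as a verifier}
In our elections each manipulator writes a binary word, by choosing which candidates to place above a rival $r$. The rival falls just short of overtaking $\cs$. It can close the gap exactly when the words of two manipulators violate a prescribed circuit. Hence $\cs$ wins only if \emph{every} pair of words passes the test, and a single score checks exponentially many constraints. The manipulators would of course prefer to rank $r$ last. Further rivals, who win if they are ranked high too often, prevent this.

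\subsection{Interpretation of results}
If a rule depends only on head-to-head margins, then polynomially many different votes always suffice (Proposition~\ref{prop:margins}). The succinct problems then lie in $\NP$ for Condorcet, Borda, Copeland and Maximin, and in $\Stwo$ for Kemeny. Since $\NP\ne\NEXP$, succinct Dodgson-\textsc{Swap Bribery} has no polynomial-time many-one reduction to succinct Condorcet-\textsc{Swap Bribery}. This proves, for succinct inputs, the separation that the formulas of~\cite{KKM18} suggest. Corollary~\ref{cor:informal} also separates Dodgson and Young from Kemeny, for which rank $m^2$ and coefficients $0,\pm1$ suffice.

The hardness comes from creating new types of voters. Succinct control by adding or deleting given voters stays in $\Stwo$, because a solution is one number per input type. Our bounds concern the worst case, and the elections behind Theorem~\ref{thm:nexp} have exponentially many voters. The bounds are consistent with fixed-parameter tractability in $m$.

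\subsection{Related work}
The closest hardness results are due to Fitzsimmons et al.~\cite{FHHN19}. They prove $\Stwo$-completeness of voter control for Young and of candidate control for Dodgson, in the standard encoding. Fitzsimmons and Hemaspaandra~\cite{FH19} compare the two encodings. They find that many problems keep their complexity, while Kemeny winner determination rises to $\PNP$-completeness. We know of no earlier unconditional superpolynomial lower bound for manipulating a classical voting rule.

Kouteck\'y and Talmon~\cite{KT21} extend the Presburger approach to campaigns with several rounds, and Kouteck\'y et al.~\cite{KMVS26} study bribery in continuous societies. Haase~\cite{Haa14} shows that the $\exists\forall$ fragment of Presburger arithmetic is $\NEXP$-complete. That result concerns arbitrary sentences, and we do not use it.

Our construction borrows three known ideas. Dodgson and Young scores can express covering and packing problems~\cite{BTT89a,RSV03,CCF12}. Tight head-to-head contests can constrain manipulators, as in the hardness proof for Maximin~\cite{XZP09}. Margins can be prescribed by pairs of almost opposite votes~\cite{McG53,Deb87}.

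\section{Preliminaries}
We write $[a,b]$ for the set of integers from $a$ to $b$, and $[b]=[1,b]$.

\heading{Elections}
An election $(C,V)$ has a set $C$ of $m$ candidates and a multiset $V$ of votes, which are linear orders $\succ$ on $C$. Its society is the vector in $\N^{m!}$ that counts the votes of each type. In the succinct encoding all multiplicities, costs and budgets are binary.

The \emph{margin} of $a$ over $b$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. The \emph{lead} $\lambda(a,b)$ is half of the margin. All elections that we construct have an even number of voters, so their leads are integers. A voter who switches from $b\succ a$ to $a\succ b$ raises $\lambda(a,b)$ by one. We say that $a$ \emph{beats} $b$ if $\lambda(a,b)>0$.

\heading{Voting rules}
A \emph{Condorcet winner} beats every other candidate. The \emph{Young score} of $c$ is the least number of voters whose deletion makes $c$ a Condorcet winner, or $\infty$ if this is impossible. The \emph{Dodgson score} is the least number of swaps of adjacent candidates that makes $c$ a Condorcet winner. The winners are the candidates of least score.

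Suppose that the number of voters is even. Delete a set $S$ of voters, of whom $\cov(a)$ prefer $a$ to $c$. Then $c$ beats $a$ if and only if
\begin{equation}\label{eq:young}
2\lambda(c,a)-|S|+2\cov(a)\ge1 .
\end{equation}
In particular, the Young score of $c$ is at least $2\lambda(a,c)+1$ for every $a\neq c$.

The \emph{deficit} of $c$ against $a$ is $\max\{0,\lambda(a,c)+1\}$. It is the number of voters who must switch for $c$ to beat $a$. The Dodgson score of $c$ is at least the sum of its deficits. Moreover, to reverse two candidates in a vote, every candidate between them must be swapped with one of the two.

\heading{Problems}
\prob{$\RR$-\textsc{Manipulation} and $\RR$-\textsc{Bribery}}
{An election $(C,V)$, a candidate $\cs\in C$ and a number $K$.}
{Can $\cs$ be made a winner by adding exactly $K$ votes (\textsc{Manipulation}), or by replacing at most $K$ votes (\textsc{Bribery})?}
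In $\RR$-\textsc{Swap Bribery} each voter $v$ has a cost function $\sigma^v\colon C\times C\to\N$. Swapping $a$ with the candidate $b$ directly below it costs $\sigma^v(a,b)$, and we ask whether $\cs$ can be made a winner within a given budget. A cheapest way to turn one order into another swaps once each pair on which they disagree~\cite{EFS09}. In the succinct encoding, voters with the same vote and cost function are listed together.

\heading{Tools}
We use three known results. First, $3$-colorability is $\NEXP$-complete for graphs on $\{0,1\}^\ell$ whose adjacency relation is given by a Boolean circuit~\cite{PY86}. Second, deciding $\exists x\,\forall y\,\psi(x,y)$ for a Boolean formula $\psi$ is $\Stwo$-complete~\cite{Sto76}. The third is the following.

\begin{lemma}[Eisenbrand and Shmonin~\cite{ES06}]\label{lem:es}
Let $A$ be an integer matrix with $\rho$ rows and entries of absolute value at most $\alpha$, where $\alpha\ge1$. For every nonnegative integer vector $\mathbf x$ there is a nonnegative integer vector $\mathbf x'$ with $A\mathbf x'=A\mathbf x$ that has at most $2\rho\log_2(4\rho\alpha)$ nonzero entries.
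\end{lemma}

\section{Lists of Sets Without a Cover}
We first isolate the task that the manipulators will face.

\begin{definition}
Let $U$ be a finite set and $\FF$ a nonempty family of subsets of $U$. Let $K\ge2$ be even and $B\ge1$. Let every $u\in U$ have a \emph{frequency} $\kappa_u\in[0,K]$ and a \emph{demand} $\delta_u\ge1$. A list $A_1,\dots,A_K\subseteq U$ is \emph{balanced} if every $u$ lies in exactly $\kappa_u$ of its sets. A \emph{cover} for the list is a collection of at most $B$ sets in which every $u$ occurs at least $\delta_u$ times. Its sets are taken from the list, using each index at most once, and from $\FF$, with repetitions allowed.
\end{definition}

\prob{\textsc{Cover Avoidance}}
{$U$ and $\FF$; the numbers $K,\kappa_u$ in binary; the numbers $B,\delta_u$ in unary.}
{Is there a balanced list that has no cover? We call such a list a \emph{solution}.}

\subsection{Forbidding Sums of Words}
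Let $t\in\{1,2\}$, let $K>t$ be even, and let $\Gamma\subseteq[0,t]^n$. A list of words $w_1,\dots,w_K\in\{0,1\}^n$ is \emph{$\Gamma$-free} if each coordinate equals $1$ in exactly $K/2$ words, and no $t$ words with distinct indices have their sum in $\Gamma$. Put $X=[n]\times\{0,1\}$, let $\top$ be a new element, and let
\[
A(w)=\{\top\}\cup\{(i,w(i)) : i\in[n]\}.
\]

\begin{lemma}\label{lem:encode}
There is an instance of \textsc{Cover Avoidance} in which all elements of $X$ have frequency $K/2$, and whose solutions are exactly the lists $A(w_1),\dots,A(w_K)$ with $w_1,\dots,w_K$ being $\Gamma$-free. Moreover:
\begin{enumerate}[label=(\alph*)]
\item Given $K$ and a nondeterministic circuit for $\Gamma$, one such instance can be computed in polynomial time.
\item For $t=2$ and any $\Gamma$, there is such an instance with $B=4$ and $|U|=10n+3$.
\end{enumerate}
\end{lemma}

\begin{proof}
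Let $\Omega$ consist of the vectors $\omega\in[0,t]^X$ such that
\begin{itemize}
\item $\omega_{i,0}+\omega_{i,1}>t$ for some $i$, or
\item $\omega_{i,0}+\omega_{i,1}=t$ for all $i$, and $(\omega_{i,1})_{i\in[n]}\in\Gamma$.
\end{itemize}
The set $\Omega$ is nonempty and upward closed in $[0,t]^X$. Call $\xi\in\{0,1\}^{X\times[t]}$ \emph{bad} if $(\sum_j\xi_{x,j})_{x\in X}\in\Omega$.

We take $U=X\cup\{\top\}\cup Y$ for a set $Y$ defined below. On $X$, $\top$ and $Y$ the frequencies are $K/2$, $K$ and $0$, and the demands are $t$, $t$ and $1$, respectively. No set of $\FF$ will contain $\top$. We choose $Y$, $\FF$ and a number $s$ with the following property.
\begin{enumerate}[label=($*$)]
\item Fewer than $s$ sets of $\FF$ cannot cover $Y$. As we range over the collections of $s$ sets of $\FF$ that cover $Y$, the vectors counting how often they contain each $x\in X$ are exactly the vectors $(t-\sum_j\xi_{x,j})_{x\in X}$ with $\xi$ bad.
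\end{enumerate}

For (a), compute a CNF formula whose variables include the $\xi_{x,j}$, such that $\xi$ extends to a satisfying assignment if and only if it is bad. Let $s$ be the number of variables, and let $Y$ consist of the variables and the clauses. For each literal, $\FF$ has a set that contains its variable and the clauses it satisfies. The set of the literal $\neg\xi_{x,j}$ also contains $x$. Covering $Y$ takes one literal per variable, and $s$ sets cover $Y$ exactly when they form a satisfying assignment. This gives~($*$).

For (b), let $s=2$ and $Y=\{y_1,y_2\}\cup(X\times[2]\times\{0,1\})$. For each bad $\xi$, the family $\FF$ contains
\begin{align*}
F^1_\xi&=\{y_1\}\cup\{x:\xi_{x,1}=0\}\cup\{(x,j,\xi_{x,j}) : x\in X,\ j\in[2]\},\\
F^2_\xi&=\{y_2\}\cup\{x:\xi_{x,2}=0\}\cup\{(x,j,1-\xi_{x,j}) : x\in X,\ j\in[2]\}.
\end{align*}
One set cannot cover $Y$, and two sets do so exactly when they are $F^1_\xi$ and $F^2_\xi$ for the same $\xi$. This gives~($*$) again.

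Put $B=s+t$ and consider a balanced list. A cover needs $t$ sets of the list because of $\top$, and $s$ sets of $\FF$ because of $Y$. So it uses exactly these numbers. By~($*$) and upward closure, a cover exists if and only if the indicator vectors on $X$ of some $t$ sets of the list have their sum in $\Omega$.

Fix $i\in[n]$. The $K$ numbers $|A_j\cap\{(i,0),(i,1)\}|$ sum to $K$. If they are not all $1$, then one of them is $2$. If also $t=2$, then $K\ge4$, so another one is positive. In both cases some $t$ sets have their sum in $\Omega$. Hence every set of a solution has the form $A(w)$. A list of sets of this form is balanced and has no cover exactly when its words are $\Gamma$-free.
\end{proof}

\subsection{Hardness of Cover Avoidance}
A test sees only the sum of two words. We use a second-order Reed--Muller code to recover the words from their sums.

\begin{lemma}\label{lem:hard}
\textsc{Cover Avoidance} is $\NEXP$-hard. For $K=2$ it is $\Stwo$-hard.
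\end{lemma}

\begin{proof}
For the second claim take a sentence $\exists x\,\forall y\,\psi(x,y)$. Let $t=1$, $K=2$ and $\Gamma=\{(1,x):\exists y\,\neg\psi(x,y)\}$. A $\Gamma$-free list consists of a word $(1,x)\notin\Gamma$ and its complement. So one exists if and only if the sentence is true, and Lemma~\ref{lem:encode}(a) applies.

For the first claim we start from a graph $G$ on $\{0,1\}^\ell$, given by a circuit, and a binary number $K'\ge3$. It is $\NEXP$-hard to decide whether $G$ has an independent set of size $K'$. Indeed, given a succinct instance of $3$-colorability with $K'$ vertices, let the vertices of $G$ be the pairs of a vertex and a two-bit color, where $10$ and $11$ name the same color. Join two pairs if they have the same vertex, or adjacent vertices and the same color.

For $x\in\{0,1\}^\ell$ define the word $e(x)=\bigl(1,(x_ix_j)_{i,j\in[\ell]}\bigr)$. It has two properties.
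\begin{enumerate}[label=(E\arabic*)]
\item If $x\ne y$, then $\{x,y\}$ can be recovered from $\omega=e(x)+e(y)$ in polynomial time. Choose $i$ with $\omega_{ii}=1$. The point whose $i$-th bit is $1$ has $j$-th bit $\omega_{ij}$, and the other point has $j$-th bit $\omega_{jj}-\omega_{ij}$.
\item If $S\subseteq\{0,1\}^\ell$ and $1\le|S|\le7$, then $\sum_{x\in S}e(x)\not\equiv0\pmod 2$. To see this, pick a coordinate that is not constant on $S$ and keep the smaller side. After at most two such steps one point remains. So some polynomial of degree at most two over $\mathbb F_2$ equals $1$ at exactly one point of $S$. This polynomial is a linear combination of the coordinates of $e$.
\end{enumerate}
Let $t=2$ and $K=2K'$. Let $\Gamma$ consist of the vectors that have first coordinate $2$ and are not of the form $e(x)+e(y)$ with $x,y$ distinct and nonadjacent. By (E1) we can compute a circuit for $\Gamma$. By Lemma~\ref{lem:encode}(a), it remains to show that a $\Gamma$-free list exists if and only if $G$ has an independent set of size $K'$.

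Given such a set, the words $e(x)$ of its vertices and their complements form a $\Gamma$-free list.

Conversely, a $\Gamma$-free list has exactly $K'$ words with first coordinate $1$. Take any three of them, $a$, $b$ and $c$. Each of $a+b$, $a+c$ and $b+c$ equals $e(x)+e(y)$ for some two-element set $\{x,y\}$. The total of these three sums is even. By (E2), every point lies in an even number of the three sets. They must therefore form a triangle:
\[
a+b=e(x)+e(y),\qquad a+c=e(x)+e(z),\qquad b+c=e(y)+e(z).
\]
Hence $a=e(x)$. So all $K'$ words encode vertices. These vertices are distinct, because $2e(x)$ has no entry $1$ and thus lies in $\Gamma$. By (E1) they are pairwise nonadjacent.
\end{proof}

\section{From Sets to Ballots}
Fix an instance of \textsc{Cover Avoidance} with $U=\{u_1,\dots,u_k\}$. We construct a multiset $P$ of \emph{fixed votes}. The $K$ votes of the manipulators will be called \emph{ballots}.

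\subsection{The Common Frame}
\heading{Candidates}
The \emph{main} candidates are $\cs$, the rival $r$, an anchor $o$, the elements of $U$, and a set $Q=Q_1\cup Q_2$ of dummies, where $Q_1\cap Q_2=\emptyset$ and $|Q_1|\ge4$. Let $M$ be their number. In addition there is a set $Z=\{z_1,z_2,\dots\}$ of \emph{spacers}. We take $|Z|=2(M+1)+4\Lambda$, although any larger number works as well. The sizes of $Q_1,Q_2$ and the integer $\Lambda\ge1$ depend on the rule.

\heading{Intended ballots}
For $A\subseteq U$ let $v(A)$ be the vote
\[
\cs\succ A\succ Q_1\succ r\succ o\succ Q_2\succ U\setminus A\succ z_1\succ z_2\succ\cdots .
\]
Here $A$ and $U\setminus A$ are listed by decreasing index, and $Q_1,Q_2$ in a fixed order.

For any $K$ ballots, let $\nu(a,b)$ be the number of them with $a\succ b$. Suppose that $a,b$ are not both in $U$. Then $\nu(a,b)$ has the same value $\nu^\star(a,b)$ for the intended ballots of all balanced lists. For $a,b\in U$ put $\nu^\star(a,b)=K/2$.

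\heading{Spaced votes}
A vote is \emph{spaced} if its main candidates are arranged in blocks, with a nonempty gap of spacers above and below each block, and every gap next to a block containing $r$ or $o$ has at least $\Lambda$ spacers. Blocks are single candidates unless we say otherwise. A spaced vote with only such blocks is \emph{neutral} if $r$ is above some member of $Q_1$. There are enough spacers to give every gap one more than it needs.

\begin{lemma}\label{lem:pad}
Given an antisymmetric integer matrix $D$, one can compute in polynomial time a succinct multiset of neutral votes whose leads are $D$. The number of votes is even and at most $m^{O(1)}\|D\|_\infty$.
\end{lemma}

\begin{proof}
Call an order \emph{central} if $r$ has at least two members of $Q_1$ on each side. In the reverse of a central order, and after any one swap in it, $r$ is still above some member of $Q_1$.

Let $a,b$ be main candidates. There is a central order of the main candidates with $b$ directly above $a$. Take its reverse, and take the order obtained from it by swapping $a$ and $b$. Insert spacers to make both neutral. Together these two votes add $1$ to $\lambda(a,b)$ and change no other lead between main candidates. Suitable multiples of such pairs set all these leads correctly.

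Now let $a$ or $b$ be a spacer. Take a central spaced vote with a spare spacer in every gap and with $b$ directly above $a$. Its reverse is neutral, and so is the vote obtained from it by swapping $a$ and $b$. Together they add $1$ to $\lambda(a,b)$ and affect no other pair. Multiples of such pairs correct the remaining leads.
\end{proof}

\heading{The fixed votes}
For each rule we specify a number $d\ge K$, a list of \emph{gadget votes}, and antisymmetric \emph{targets} $\ls(a,b)$. The list always contains the vote $g^\star$, obtained from a neutral vote by moving $r$ to the top and $\cs$ to the bottom. The multiset $P$ has $2d$ copies of each gadget vote. By Lemma~\ref{lem:pad} we add neutral votes so that the leads of $P$ are $\ls-\nu^\star+K/2$. After adding any $K$ ballots we then have
\begin{equation}\label{eq:lead}
\lambda(a,b)=\ls(a,b)+\nu(a,b)-\nu^\star(a,b).
\end{equation}
Thus every lead is within $K$ of its target, and within $K/2$ for pairs in $U$.

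Two properties of all fixed votes will be evident from the lists of gadgets.
\begin{enumerate}[label=(F\arabic*)]
\item Every $u_i$ is directly followed by a spacer or by some $u_j$ with $j>i$.
\item The vote ranks $\cs$ above some spacer, or it ranks $r$ above $o$.
\end{enumerate}

\begin{proposition}\label{prop:main}
For each of the two rules the construction can be completed in polynomial time, with $|P|$ polynomial in $K$ and the size of the instance, so that the following hold.
\begin{enumerate}[label=(\roman*)]
\item Consider an election with an even number of voters that contains all but at most $K$ votes of $P$. Suppose that $\lambda(o,a)\ge\ls(o,a)-K$ for all $a\neq o$, and that
\begin{equation}\label{eq:pin}
\lambda(r,o)\le\ls(r,o),\qquad \lambda(a,\cs)\ge\ls(a,\cs)\quad\text{for all }a\notin\{\cs,r\}.
\end{equation}
Then $\score(o)\le d\le\score(\cs)$. If some inequality in~\eqref{eq:pin} is strict, then $\score(o)<\score(\cs)$.
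\item If $A_1,\dots,A_K$ is a solution, then adding the ballots $v(A_1),\dots,v(A_K)$ to $P$ makes $\cs$ a winner.
\item Suppose that adding some $K$ ballots to $P$ makes $\cs$ a winner. Let $A_i^0$ be the set of elements of $U$ above $r$ in the $i$-th ballot. Then every $u$ lies in at most $\kappa_u$ of these sets, and every balanced list with $A_i\supseteq A_i^0$ for all $i$ is a solution.
\end{enumerate}
\end{proposition}

Two remarks serve the proofs for both rules. First, by~\eqref{eq:lead} the hypotheses of (i) hold after adding any $K$ ballots to $P$. So once (i) is proved, in the situation of (iii) we know that
\begin{equation}\label{eq:forced}
\text{every score is at least $d$, and every ballot has $r\succ o$.}
\end{equation}
In particular $\nu(u,r)\le\nu(u,o)$ for all $u\in U$.

Second, suppose that $s_u=\kappa_u-\nu(u,r)$ is nonnegative for all $u$. A balanced list as in (iii) adds $u$ to exactly $s_u$ of the sets $A_i^0$. Given a cover for it, replace each $A_i$ by $A_i^0$. Then
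\begin{equation}\label{eq:slack}
\text{every $u$ still occurs at least $\delta_u-s_u$ times.}
\end{equation}

\subsection{The Young Rule}
\begin{proof}[Proof of Proposition~\ref{prop:main} for the Young rule]
We first make $B$ large. Put $h=B+2K$. Add to $U$ an element $f$ of frequency $0$ and demand $2h-1-B$, add $\{f\}$ to $\FF$, and replace $B$ by $2h-1$. This does not change the solutions. From now on $B=2h-1$ and $h>2K$, and these numbers are kept in binary.

Let $|Q_1|=4$, $Q_2=\emptyset$, $\Lambda=1$ and $d=2h+1$. Besides $g^\star$, the gadget votes are:
\begin{itemize}
\item for each $c\in\{o\}\cup U$, a neutral vote $g_c$ in which $c$ is below all other members of $\{\cs,r,o\}\cup U$;
\item for each $F\in\FF$, a spaced vote $g_F$ in which the main candidates above $r$ are exactly $Q\cup F$.
\end{itemize}
For $u\in U$, $q\in Q$ and $z\in Z$ the targets are
\begin{gather*}
\ls(a,\cs)=h\quad(a\ne\cs),\qquad \ls(r,o)=\ls(o,u)=h,\qquad \ls(r,u)=h-\delta_u,\qquad \ls(r,q)=1-h,\\
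\ls(r,z)=3h,\qquad \ls(c,q)=\ls(c,z)=3h\quad(c\in\{o\}\cup U).
\end{gather*}
Pairs within $U$ and pairs within $Q\cup Z$ have target $0$.

Let $c\in\{o\}\cup U$, and delete at most $d$ copies of $g_c$. Each deletion helps $c$ against all other members of $\{\cs,r,o\}\cup U$. If the leads of $c$ over $Q\cup Z$ were at least $3h-K$, then $c$ still beats these candidates, since $2(3h-K)>d$.

\heading{Part (i)}
By~\eqref{eq:young} the score of $\cs$ is at least $2h+1=d$. It is larger if some $\lambda(a,\cs)$ exceeds $h$. The anchor beats everybody except possibly $r$. Deleting $2h+1$ copies of $g_o$ makes it a Condorcet winner, and $2h-1$ copies suffice if $\lambda(r,o)<h$.

\heading{Part (ii)}
All leads except those within $U$ equal their targets. Deleting $d$ copies of $g^\star$ makes $\cs$ a Condorcet winner. Every candidate other than $r$ trails some opponent by a lead of at least $h$, so it has score at least $d$.

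Suppose that $r$ becomes a Condorcet winner after deleting a set $S$ with $|S|\le2h$. If $|S|=2h$, the remaining margins of $r$ are even and positive, and we may restore one voter. So assume $|S|\le B$. Against $q\in Q$, condition~\eqref{eq:young} reads $2\cov(q)-|S|\ge B$. This forces $\cov(q)=|S|=B$. Hence all deleted votes rank all of $Q$ above $r$, so each is a ballot or a copy of some $g_F$. Against $u\in U$, condition~\eqref{eq:young} now reads $\cov(u)\ge\delta_u$. The deleted votes thus give a cover, a contradiction. So $\score(r)\ge d$, and $\cs$ wins.

\heading{Part (iii)}
Let $u\in U$, and suppose that $\nu(u,r)>\kappa_u$. Then also $\nu(u,o)>\kappa_u$. By~\eqref{eq:lead}, both $\lambda(r,u)$ and $\lambda(o,u)$ are at most $h-1$. The same bound holds for the leads of $\cs$ and of the other elements of $U$ over $u$. Deleting $2h-1$ copies of $g_u$ makes $u$ a Condorcet winner, contrary to~\eqref{eq:forced}. Hence $s_u\ge0$.

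Now suppose that a balanced list with $A_i\supseteq A_i^0$ has a cover. Add sets of $\FF$ until the cover has exactly $B$ sets. Delete the $i$-th ballot for each $A_i$ in it, and a copy of $g_F$ for each occurrence of $F$. We check~\eqref{eq:young} for $r$.
\begin{itemize}
\item For $u\in U$ we have $\lambda(r,u)=h-\delta_u+s_u$, and $\cov(u)\ge\delta_u-s_u$ by~\eqref{eq:slack}. The left side is at least $2h-B=1$.
\item For $q\in Q$ we have $\lambda(r,q)=1-h+\nu(r,q)$ and $\cov(q)\ge B-\nu(r,q)$. The left side is at least $2-2h+B=1$.
\item For $a\in\{\cs,o\}\cup Z$ we have $\lambda(r,a)\ge h$, using~\eqref{eq:forced} for $a=o$. The left side is at least $2h-B=1$.
\end{itemize}
So $\score(r)\le B<d$, contrary to~\eqref{eq:forced}.
\end{proof}

\subsection{The Dodgson Rule}
Here the rival pays for distance. We make it pass $T$ useless candidates in each vote where it gains against $U$, so that it can afford only $B$ such votes. The manipulators could raise this toll by placing spacers above $r$. To prevent this, every spacer is made a threat to $\cs$.

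\begin{proof}[Proof of Proposition~\ref{prop:main} for the Dodgson rule]
Let
\[
T=B(2k+1)+1,\qquad |Q_1|=T,\qquad |Q_2|=k,\qquad \Lambda=(B+1)T,\qquad d=4K(m-2).
\]
Then $B(T+2k+1)=\Lambda-1$ and $m=O(B^2k)$. Besides $g^\star$, the gadget votes are:
\begin{itemize}
\item a spaced vote $g_o$ with the block $\cs\succ r\succ o$;
\item a spaced vote $g_U$ with the block $o\succ r\succ u_1\succ\dots\succ u_k$;
\item for each spacer $z$ and each candidate $a\ne z$, a neutral vote $g_{a,z}$ with $a$ directly above $z$;
\item for each $F\in\FF$, a vote $g'_F$ that starts with $F$ by increasing index, then $T$ spacers, then $r$. It continues with the other main candidates, each followed by at least one spacer, and $o$ by at least $\Lambda$ spacers.
\end{itemize}
Inspection shows two further properties of all fixed votes and all intended ballots.
\begin{enumerate}[label=(F\arabic*),start=3]
\item If $o\succ u_j$, then at least $j$ candidates lie between them.
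\item If $u\succ r$ for some $u\in U$, then at least $T$ members of $Q\cup Z$ lie between them. There are at least $\Lambda$ such members unless the vote is an intended ballot or some $g'_F$.
\end{enumerate}
Pairs within $Q$ have target $0$. The other targets are
\begin{align*}
\ls(u,r)&=\delta_u-1 &&(u\in U),\\
\ls(a,\cs)&=4K-1 &&(a\notin\{\cs,r\}),\\
\ls(\cs,r)&=d-\Lambda-1,\\
\ls(r,o)&=d-1,\\
\ls(o,u_j)&=\lceil d/(j+1)\rceil-1,\\
\ls(u_i,u_j)&=2K &&(i<j),\\
\ls(a,z_j)&=2K &&(a\in\{o\}\cup U\cup\{z_1,\dots,z_{j-1}\}),\\
\ls(r,z_j)&=d-1-(k+j)(2K+1),\\
\ls(a,q)&=d &&(q\in Q,\ a\notin Q\cup\{\cs\}).
\end{align*}
Since $m-2>k+|Z|>\Lambda$, all targets below the first line are at least $2K$. By~\eqref{eq:lead}, no choice of ballots changes who wins those contests. Note also that $\ls(o,u_j)\ge4K-1$.

\heading{Part (i)}
The deficits of $\cs$ sum to at least $4K(m-2)=d$, and to more if one of its inequalities in~\eqref{eq:pin} is strict. The anchor beats everybody except possibly $r$. Its deficit against $r$ is at most $d$, and is smaller if $\lambda(r,o)<\ls(r,o)$. Each unit of this deficit is removed by one swap in a copy of $g_o$.

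\heading{Part (ii)}
All leads except those within $U$ equal their targets. Moving $\cs$ to second place in $4K$ copies of $g^\star$ makes it a Condorcet winner at cost $d$.

The deficits of $o$ sum to $d$, and those of each dummy sum to more than $d$. The spacer $z_j$ has deficit $2K+1$ against $k+j$ candidates and deficit $d-(k+j)(2K+1)$ against $r$, so again the sum is $d$. The element $u_j$ must pass $o$ in $\lceil d/(j+1)\rceil$ votes, and by (F3) this takes at least $j+1$ swaps in each. So all these candidates have score at least $d$.

Suppose that $r$ becomes a Condorcet winner with at most $d-1$ swaps. At least $d-\Lambda$ of them are swaps of $r$ with $\cs$. Hence fewer than $\Lambda=(B+1)T$ swaps involve a member of $Q\cup Z$. By (F4), there are at most $B$ votes in which $r$ passes an element of $U$, and each is a ballot or a copy of some $g'_F$. The deficit of $r$ against $u$ is $\delta_u$, so these votes give a cover. This contradiction shows that $\cs$ wins.

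\heading{Part (iii)}
We first show that every ballot ranks $r$ above every spacer $z_j$. The spacer has deficits only against $r$, $o$, $U$ and $z_1,\dots,z_{j-1}$. Intended ballots rank all of these above $z_j$, so by~\eqref{eq:lead} no deficit exceeds its value in part (ii). The deficits therefore sum to at most $d-\nu(z_j,r)$. The votes $g_{a,z_j}$ remove them at one swap per unit. By~\eqref{eq:forced} we get $\nu(z_j,r)=0$.

Next suppose that $\nu(u_j,r)>\kappa_{u_j}$. Then $\nu(u_j,o)>\kappa_{u_j}$, so the deficit of $u_j$ against $o$ is at most $p=\lceil d/(j+1)\rceil-1$. Its only other possible deficits are against $r$ and $u_1,\dots,u_{j-1}$, and each is at most $3K\le p$. Move $u_j$ just above $o$ in $p$ copies of $g_U$. This makes $u_j$ a Condorcet winner at cost $(j+1)p<d$, contrary to~\eqref{eq:forced}. Hence $s_u\ge0$ for all $u$.

Finally, suppose that a balanced list with $A_i\supseteq A_i^0$ has a cover. Move $r$ to the top of the $i$-th ballot for each $A_i$ in the cover, and to the top of a copy of $g'_F$ for each occurrence of $F$. In a ballot only members of $\{\cs\}\cup U\cup Q$ are above $r$. So each of these at most $B$ votes takes at most $T+2k+1$ swaps, for a total of at most $\Lambda-1$. The deficit of $r$ against $u$ was $\max\{0,\delta_u-s_u\}$, and by~\eqref{eq:slack} it is now zero. The only other deficit of $r$ is against $\cs$ and is at most $d-\Lambda$. We remove it by single swaps in copies of $g_o$. So $\score(r)\le d-1$, contrary to~\eqref{eq:forced}.
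\end{proof}

\subsection{Application: Manipulation, Bribery and Swap Bribery}
\begin{proof}[Proof of Theorems~\ref{thm:nexp} and~\ref{thm:sigma}]
We reduce from \textsc{Cover Avoidance}, using Lemma~\ref{lem:hard} and Proposition~\ref{prop:main}. For $K=2$ the number of voters is polynomial, so they can be listed one by one. Thus each reduction below serves both theorems.

\heading{Manipulation}
Take the votes $P$ and $K$ manipulators. A solution yields successful ballots by (ii). Conversely, by (iii) the sets $A_i^0$ of successful ballots can be enlarged to a balanced list, and this list is a solution.

\heading{Bribery}
Add to $P$ a group of $K$ voters who rank $o$ first and $\cs$ last, and allow $K$ bribes. Given a solution, bribe this group to cast the intended ballots.

Conversely, by~\eqref{eq:lead} the election before the bribery satisfies
\[
\lambda(a,\cs)=\ls(a,\cs)+K,\qquad \lambda(r,o)=\ls(r,o)-K,\qquad \lambda(o,a)\ge\ls(o,a).
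\]
A bribery changes each lead by at most $K$, so the hypotheses of (i) hold afterwards. If $\cs$ wins, then equality holds throughout~\eqref{eq:pin}. Hence $K$ voters were bribed, and each of them had ranked $o$ above $r$ and every spacer above $\cs$. By (F2) none of them belongs to $P$. So the bribery is a successful manipulation of $P$.

\heading{Swap bribery}
Add to $P$ a group of $K$ voters with the vote $v(U)$, and let the budget be $0$. All voters have the cost function
\[
\sigma(u_j,a)=0\quad\text{for }a\in Q\cup\{r,o\}\cup\{u_1,\dots,u_{j-1}\},\qquad \sigma=1\quad\text{otherwise}.
\]
Every pair on which $v(U)$ and $v(A)$ disagree can be swapped for free, so all intended ballots are reachable. By (F1) no fixed vote admits a free swap. A successful swap bribery is therefore a successful manipulation of $P$.

\heading{Upper bounds}
In the standard encoding, guess the new votes and compute all scores with an $\NP$ oracle. This places the problems in $\Stwo$.

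A succinct input of length $L$ describes $N\le2^{O(L)}$ voters, manipulators included. Guess all their final votes and check the cost. To compute the score of $c$, process the voters one at a time. For each vector in $[-N,N]^{m-1}$, store the least cost at which the voters seen so far can give $c$ these margins. Each voter has two options under Young and at most $m!$ under Dodgson. This takes time $2^{O(L^2)}$, so the problems lie in $\NEXP$.
\end{proof}

\section{Exponentially Many Types}
\begin{proof}[Proof of Theorem~\ref{thm:types}]
Let $n\ge2$, $t=2$, $K=2^n$ and $\Gamma=\{0,2\}^n$. The sum of two words lies in $\Gamma$ exactly when they are equal. So the $\Gamma$-free lists are the enumerations of $\{0,1\}^n$. Apply Lemma~\ref{lem:encode}(b) and then Proposition~\ref{prop:main}. The instance has $B=4$ and $|U|=O(n)$, so both constructions use $O(n)$ candidates. We choose $n=\Omega(m)$ accordingly, and take enough spacers to have exactly $m$ candidates.

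By (ii) the manipulators can succeed. Take any successful ballots, and enlarge their sets $A_i^0$ to a balanced list $A_1,\dots,A_K$. By (iii) it is a solution, so the sets $A_i\cap X$ are pairwise different.

Suppose that some $x\in X$ lies in $A_i\setminus A_i^0$. Since $\kappa_x<K$, we can move $x$ from $A_i$ to a set of the list that lacks it. The result is another balanced enlargement, and hence a solution. But its $i$-th set is not of the form $A(w)$, a contradiction. So $A_i^0\cap X=A_i\cap X$ for all $i$, and the ballots are pairwise different.
\end{proof}

\begin{corollary}[formal version of Corollary~\ref{cor:informal}]
Let $\RR$ be the Dodgson rule or the Young rule, with $m$ candidates. Suppose that the set of societies in which $\cs$ wins is a union, finite or not, of sets of the form
\[
\{\mathbf s\in\N^{m!} : A\mathbf s+A'\mathbf y\le\mathbf b\text{ for some integer vector }\mathbf y\}.
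\]
If each $A$ is an integer matrix of rank at most $\rho$ with entries of absolute value at most $\alpha$, where $\rho,\alpha\ge1$, then $\rho\log_2(2\rho\alpha)\ge2^{\Omega(m)}$.
\end{corollary}

\begin{proof}
Let $\mathbf s_0$ be the society from Theorem~\ref{thm:types}, and let $\mathbf x$ count the ballots of a successful manipulation. Then $\mathbf s_0+\mathbf x$ satisfies one of the systems with some $\mathbf y$. Apply Lemma~\ref{lem:es} to the all-ones row together with at most $\rho$ rows of $A$ that span its row space. We obtain a vector $\mathbf x'$ of $K$ ballots with $A\mathbf x'=A\mathbf x$. The society $\mathbf s_0+\mathbf x'$ satisfies the same system with the same $\mathbf y$, so these ballots also succeed. They must be pairwise different. Hence $K\le2(\rho+1)\log_2(4(\rho+1)\alpha)$.
\end{proof}

For comparison we record a standard consequence of Lemma~\ref{lem:es}.

\begin{proposition}\label{prop:margins}
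Suppose that the winners under $\RR$ depend only on the margins. If they can be computed from the margins, given in binary, in polynomial time, then the three succinct problems lie in $\NP$. If they can be computed in $\PNP$, as for Kemeny's rule, then the problems lie in $\Stwo$.
\end{proposition}

\begin{proof}
Divide the new votes into groups. In \textsc{Manipulation} and \textsc{Bribery} they form one group. In \textsc{Swap Bribery} there is one group for each original type of voter. The cost and the resulting margins depend only on which voters stay unchanged, on the size of each group, and on the number of its votes with $a\succ b$ for each pair $a,b$. For one group, these are at most $m^2$ linear functions of its society, with coefficients $0$ and $1$. By Lemma~\ref{lem:es}, the same values are attained with $O(m^2\log m)$ different votes. So a solution of polynomial length can be guessed and then checked.
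\end{proof}

\section{Discussion}
Three questions remain. First, our swap costs are the same for all voters but depend on the pair of candidates. Is succinct \textsc{Swap Bribery} still $\NEXP$-complete when every swap costs $1$? For Dodgson's rule this seems to need a different construction, since the briber can then lower a positive score of $\cs$ at unit price.

Second, Theorem~\ref{thm:sigma} uses two manipulators. For Young's rule one manipulator gives a problem in $\PNP$. The Young score of a candidate depends monotonically on the set ranked below it in the ballot, so the greedy algorithm of~\cite{BTT89b} applies, with an oracle for scores. Dodgson scores also depend on the order within the ballot. What is the complexity of Dodgson-\textsc{Manipulation} with one manipulator?

Third, our elections are balanced to within a single vote. If a coalition of size $K$ can succeed, can one of size at most $(1+\varepsilon)K$ always succeed with a number of different ballots that is polynomial in $m$ and $1/\varepsilon$?

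\end{document}
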